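# Identities and Inequalities between Group Privacy and Composition for Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $f$-differential privacy ($f$-DP), group privacy is computed by the functional composition $\circ$ of tradeoff functions, and mechanism composition by their tensor product $\otimes$. An analysis that uses both produces an expression in these two operations. We ask whether finitely many inequalities, used as rewriting rules, can establish every case in which one expression is always at least as private as another. We prove that they cannot. When no tradeoff function is repeated, the exchange law from concurrency theory accounts for the whole interaction between the two operations. With repetition there is an infinite family of new inequalities, the *transfer laws*, which cannot all be derived from valid inequalities in any bounded number of variables. In contrast, the two operations satisfy no nontrivial identity. As an application, we show that the privacy of a group spread over several databases is ordered exactly by weak majorization. This gives the optimal user-level guarantee under contribution bounds for arbitrary $f$-DP mechanisms.

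## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) is practical largely because guarantees for simple mechanisms can be combined. In the $f$-DP framework of Dong et al. (2022), the two basic ways of combining them have exact formulas. Changing two records in the input of an $f$-DP mechanism costs $f\circ f$. Changing one record in the input of each of two such mechanisms costs $f\otimes f$.

While constructing multivariate canonical noise distributions (CNDs), Awan and Dong (2022, Lemma A.2 and Proposition A.7) proved two relations between these operations:

$$f\circ g\le f\otimes g,\qquad (f\otimes g)^{\circ k}\le f^{\circ k}\otimes g^{\circ k}.\tag{1}$$

A larger tradeoff function is a stronger guarantee. Thus it is safer to appear once in each of two databases than twice in one, and an analyst should apply group privacy before composition. Both conclusions hold whatever the guarantees $f$ and $g$ are. This paper studies the collection of all such relations, guided by two questions:

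> 1. Can two different expressions always give the same guarantee?
> 2. Do finitely many inequalities generate all the others?

**Our Contributions** The answer to both questions is no. Two expressions agree on all tradeoff functions only if they differ by rebracketing, reordering tensor factors, and inserting or deleting identity functions (Theorem 4.1). The inequalities are much richer. We prove that

$$(f\circ g\circ h)\otimes g\ \le\ (f\circ g)\otimes(g\circ h)\tag{2}$$

for all tradeoff functions, and that (2) is the simplest case of an infinite family (Theorem 3.4). No finite set of valid inequalities generates this family, and neither does an infinite set with boundedly many variables (Theorem 4.2).

We also classify the valid inequalities completely in two cases. Without repeated variables, an inequality can be checked two variables at a time (Proposition 3.3). For groups spread over several databases, $\bigotimes_i f^{\circ a_i}\le\bigotimes_i f^{\circ b_i}$ holds for all $f$ exactly when $a$ weakly majorizes $b$ (Theorem 3.6).

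**Organization** Section 2 reviews $f$-DP and defines expressions and laws. Section 3 proves the inequalities and the two classifications. Section 4 answers the two questions, and Section 5 lists what remains open. Full proofs are in the Appendix.

**Related Work** The closest work is Awan and Dong (2022). Cho and Awan (2024) extend the second inequality in (1) to any number of factors and apply it to privacy with invariant statistics. These are the only general relations between $\circ$ and $\otimes$ that we know of, and all follow from the exchange law of Section 3.1. Majorization has been used in privacy accounting for particular noise distributions, for example by Mohammady et al. (2026) for the moments accountant of the Laplace mechanism. Theorem 3.6 applies to the whole tradeoff curve of an arbitrary guarantee.

The exchange law and the representation of expressions by partial orders come from concurrency theory (Grabowski, 1981; Gischer, 1988; Bechet et al., 1997). Our two questions have known analogues for formal languages under concatenation and shuffle. There too the identities are trivial (Tschantz, 1994; Bloom and Ésik, 1996) and the inequalities are not finitely generated (Bloom and Ésik, 1995). Those results do not imply ours, since the valid inequalities differ: (2) is false for languages (Example 3.5). We borrow from that literature the idea of tagging the occurrences of a variable. The sorting step in the proof of Theorem 3.4 is the classical two-point rearrangement (see Hollander et al., 1977).

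## 2 Differential privacy basics

We use the orientation of Awan and Dong (2022). The *tradeoff function* of two distributions is

$$T(P,Q)(\alpha)=\inf\{\mathbb E_Q\psi:\ 0\le\psi\le1,\ \mathbb E_P\psi\ge\alpha\},$$

where $\psi$ is the probability that a test accepts $P$. Tradeoff functions are exactly the continuous, convex, non-decreasing maps $f:[0,1]\to[0,1]$ with $f\le\mathrm{Id}$. A mechanism $M$ is $f$-DP if $T(M(D),M(D'))\ge f$ for all adjacent databases $D,D'$. We will use the families

$$f_{\epsilon,\delta}(\alpha)=\max\{0,\ 1-\delta-e^\epsilon(1-\alpha),\ e^{-\epsilon}(\alpha-\delta)\},\qquad G_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)-\mu).$$

The following facts are due to Dong et al. (2022). The product $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$ is well defined, associative, commutative and monotone, with unit $\mathrm{Id}$. The adaptive composition of an $f$-DP mechanism and a $g$-DP mechanism is $f\otimes g$-DP. Any three distributions satisfy

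$$T(P,R)\ge T(Q,R)\circ T(P,Q),\tag{3}$$

so an $f$-DP mechanism is $f^{\circ k}$-DP for groups of size $k$. Finally, $G_\mu\circ G_\nu=G_{\mu+\nu}$ and $G_\mu\otimes G_\nu=G_{\sqrt{\mu^2+\nu^2}}$.

A tradeoff function $T(P,Q)$ is *symmetric* if it equals $T(Q,P)$. We do not assume symmetry, because $\circ$ does not preserve it.

### 2.1 Expressions and laws

An *expression* is built from variables and $\mathrm{Id}$ using $\circ$ and $\otimes$. We write $s\cong t$ if $s$ can be turned into $t$ by the *trivial identities*: both operations are associative with unit $\mathrm{Id}$, and $\otimes$ is commutative.

**Definition 2.1.** An inequality $s\le t$, or an identity $s=t$, is a *law* if it holds for every assignment of tradeoff functions to the variables.

**Definition 2.2.** A set $\Lambda$ of inequalities *generates* $s\le t$ if $s$ can be turned into $t$ by finitely many steps of two kinds:

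1. apply a trivial identity;
2. replace a subexpression $\sigma(l)$ by $\sigma(r)$, where $l\le r$ belongs to $\Lambda$ and $\sigma$ substitutes expressions for variables.

This is the usual reasoning by substitution, monotonicity and transitivity. Laws generate only laws.

Every expression defines a partial order on its *occurrences* of variables, each labelled by its variable. We put $i\prec j$ if some subexpression $u\circ v$ has $i$ in $v$ and $j$ in $u$, so that $i$ is applied first. Two distinct occurrences that are not ordered are *incomparable*. Setting a variable to $\mathrm{Id}$ deletes its occurrences and leaves the order on the others unchanged.

The *exchange law* is the inequality

$$(f_2\otimes g_2)\circ(f_1\otimes g_1)\le(f_2\circ f_1)\otimes(g_2\circ g_1).\tag{4}$$

**Proposition 2.3** (Grabowski, 1981; Gischer, 1988; Bechet et al., 1997).

1. *$s\cong t$ if and only if their labelled partial orders are isomorphic.*
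2. *No expression has four occurrences whose only relations are $a\prec c$, $b\prec c$ and $b\prec d$.*
3. *The exchange law generates $s\le t$ if and only if there is a label-preserving bijection $\iota$ from the occurrences of $t$ to those of $s$ such that $i\prec j$ implies $\iota(i)\prec\iota(j)$.*

The law $f\le\mathrm{Id}$ deletes occurrences. If it is allowed as well, part 3 holds with "injection" in place of "bijection".

## 3 Inequalities between group privacy and composition

In Section 3.1 we show that the exchange law is all that is needed when no variable is repeated. In Section 3.2 we find new laws with a repeated variable, and in Section 3.3 we apply them to user-level privacy.

### 3.1 Expressions without repeated variables

**Lemma 3.1.** *The exchange law (4) holds for all tradeoff functions.*

Taking $f_1=g_2=\mathrm{Id}$ gives the first inequality of (1), and induction on $k$ gives the second.

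**Example 3.2** (Order matters). Let $f=f_{\epsilon,0}$ and $g=f_{0,\delta}$, with $\epsilon>0$ and $0<\delta<1$. Then

$$(f\circ g)(1)=f(1-\delta)<1-\delta=(g\circ f)(1)=(f\otimes g)(1).$$

In particular, symmetric tradeoff functions need not commute. The proof of Lemma A.2 in Awan and Dong (2022) states in passing that they do, but that lemma is unaffected.

**Proposition 3.3.** *Suppose that no variable is repeated in $s$. The following are equivalent.*

1. *$s\le t$ is a law.*
2. *Each variable of $t$ occurs once in $t$ and also occurs in $s$, and $x\prec y$ in $t$ implies $x\prec y$ in $s$.*
3. *The exchange law and $f\le\mathrm{Id}$ generate $s\le t$.*

### 3.2 The transfer laws

Given tradeoff functions $f_1,k_1,f_2,k_2,\ldots$, define

$$C_0[u]=u,\qquad C_j[u]=f_j\circ\big(k_j\otimes C_{j-1}[u]\big).$$

Thus $C_n[u]$ is what becomes of the guarantee $u$ after $n$ alternating rounds of composition and group privacy.

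**Theorem 3.4** (Transfer laws). *For every $n\ge1$ and all tradeoff functions $g,h,f_1,k_1,\ldots,f_n,k_n$,*

$$C_n[g\circ h]\otimes g\ \le\ C_n[g]\otimes(g\circ h).\tag{5}$$

*Proof Sketch.* The two copies of $g$ are realized on two coordinates $x$ and $y$. We build two testing problems with a common alternative, which differ only in the coordinate on which $h$ tilts the null. Sorting the values of a test at $(x,y)$ and $(y,x)$ converts a test for one problem into an equally good test for the other. ∎

In words, it never hurts to move $h$ from the nested copy of $g$ to the copy that stands alone. Inequality (2) is the case $n=1$, $k_1=\mathrm{Id}$. It is not generated by the exchange law, because its right side contains two disjoint chains of two elements and its left side does not.

**Example 3.5** (Non-examples). The position of $g$ between $f$ and $h$ in (2) is essential. The inequality $(g\circ f\circ h)\otimes g\le(g\circ f)\otimes(g\circ h)$ fails for $f=h=f_{0,1/4}$ and $g=f_{\log3,0}$, where at $\alpha=1$ it reads $1/6\le1/16$.

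Languages under concatenation, shuffle and inclusion satisfy (4) but not (2). For $f=\{\mathtt f\}$, $g=\{\mathtt{ab},\mathtt{cd}\}$ and $h=\{\mathtt h\}$, the word $\mathtt{cfabhd}$ belongs to the left side only.

### 3.3 Spreading a group over several databases

Let $a$ and $b$ be vectors of $n$ non-negative integers. Recall that $a$ *weakly majorizes* $b$ if, for every $j$, the $j$ largest entries of $a$ sum to at least as much as those of $b$. Equivalently, $\sum_i(a_i-r)_+\ge\sum_i(b_i-r)_+$ for every integer $r\ge0$ (Marshall et al., 2011).

**Theorem 3.6.** *The inequality*

$$f^{\circ a_1}\otimes\cdots\otimes f^{\circ a_n}\le f^{\circ b_1}\otimes\cdots\otimes f^{\circ b_n}$$

*holds for every tradeoff function $f$ if $a$ weakly majorizes $b$. Otherwise it fails for some symmetric $f$.*

*Proof Sketch.* By (2), moving one record from a larger group to a smaller one improves privacy. For the converse, we construct $f$ such that $1-f^{\circ k}(1)$ is approximately proportional to $(k-r)_+$. ∎

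**Corollary 3.7.** *Let $f\ne\mathrm{Id}$ be symmetric, and let $K=qB+r\le nB$ with $0\le r<B$. Suppose that each of $n$ databases is accessed by its own $f$-DP mechanism, which may depend on earlier outputs. Suppose that a user can change at most $B$ records in each database and at most $K$ records in total. Then the joint release satisfies*

$$(f^{\circ B})^{\otimes q}\otimes f^{\circ r}\text{-DP}$$

*at the user level. This tradeoff function is attained when each mechanism adds an independent CND for $f$ to a count.*

**Remark 3.8.** The exchange law loses about a factor of two here. With enough databases, a user can form groups of $\lfloor B/2\rfloor+1$ records, and no two of these fit in a chain of $B$ elements. By Proposition 2.3, any bound $(f^{\circ B})^{\otimes m}$ obtained from (4) and $f\le\mathrm{Id}$ needs $m\ge\lfloor K/(\lfloor B/2\rfloor+1)\rfloor$. Corollary 3.7 allows $m=\lceil K/B\rceil$.

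## 4 No finite calculus for group privacy and composition

We now answer the two questions of the introduction. The answer to the first is used in answering the second.

### 4.1 No nontrivial identities

Particular families satisfy many identities. For example, Gaussian tradeoff functions commute, and they give equality in the second inequality of (1). No such identity holds in general.

**Theorem 4.1.** *The identity $s=t$ is a law if and only if $s\cong t$.*

*Proof Sketch.* Different occurrences of a variable must receive the same function, so we distinguish them by slopes. We perturb $G_1$ by inserting short linear pieces near one chosen slope for each occurrence. In a tensor product, any linear pieces of the factors combine to give a linear piece. In a functional composition, they do so only if they line up. In the Gaussian limit, lining up is a system of affine equations in the log-slopes. We show that the solutions of this system determine the expression. ∎

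### 4.2 No finite set of inequalities

**Theorem 4.2.** *The $n$th transfer law (5) is not generated by the set of all laws with fewer than $n$ variables. In particular, no finite set of laws generates all laws.*

*Proof Sketch.* Theorem 4.1 implies that no expression lies strictly between the two sides of (5). A derivation must therefore pass from one side to the other in a single step. The factors $k_j$ prevent that step from treating two of $f_1,\ldots,f_n$ as parts of one variable. ∎

## 5 Discussion

The two relations of Awan and Dong (2022) follow from the exchange law, which is complete as long as each guarantee is used once. A single repeated guarantee already produces inequalities that no finite list generates. Repetition is the usual situation in privacy accounting, and the simplest of the new inequalities gives a tight user-level bound.

We have not described all laws, and we do not know whether it is decidable that a given inequality is one. The counterexamples in Proposition 3.3 and Theorem 3.6 are symmetric, but those in Theorem 4.1 are not. We leave open whether some nontrivial identity holds for all symmetric assignments.

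## A Appendix

### A.1 Tradeoff functions and likelihood ratios

Primes on tradeoff functions denote right derivatives, and $U,U_1,U_2$ are independent and uniform on $(0,1)$. Let $X$ be the density, with respect to $P$, of the absolutely continuous part of $Q$. By the Neyman–Pearson lemma, $T(P,Q)(\alpha)$ is the integral over $[0,\alpha]$ of the quantile function of $X$ under $P$. Hence $T(P,Q)=f$ if and only if $X\overset d=f'(U)$, and

$$(f\otimes g)'(U)\overset d=f'(U_1)\,g'(U_2).\tag{6}$$

In particular, $(f\otimes g)(1)=f(1)g(1)$ and $(f\otimes g)'(0)=f'(0)g'(0)$.

**Lemma A.1.** *If $s\le t$ is a law, each variable occurs in $s$ at least as often as in $t$.*

*Proof.* Set that variable to $f_{1,0}$ and the others to $\mathrm{Id}$. The slope at $0$ is multiplicative under both operations, so it equals $e^{-k}$ for an expression with $k$ occurrences. Since $s(0)=t(0)=0$, we have $s'(0)\le t'(0)$. ∎

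Call a tradeoff function *regular* if it is strictly convex and $f(1)=1$. Equivalently, $f'(U)$ has no atoms and has mean one. Both operations preserve regularity.

**Lemma A.2.** *If the tradeoff functions assigned to the variables converge pointwise on $[0,1)$, so does the value of every expression. Consequently, an inequality that holds for all regular tradeoff functions is a law.*

*Proof.* Let $f_N\to f$ and $g_N\to g$ on $[0,1)$, and fix $\alpha<1$. The convergence is uniform on $[0,\alpha]$ and $g_N(\alpha)\le\alpha$, so $f_N(g_N(\alpha))\to f(g(\alpha))$.

By convexity, the derivatives of $f_N$ and $g_N$ converge almost everywhere. By (6), so do the quantile functions $(f_N\otimes g_N)'$. These are at most $1/(1-\alpha)$ on $[0,\alpha]$, so their integrals converge.

Finally, any $f$ is the limit on $[0,1)$ of the regular functions $(1-\frac1N)\max\{f(\alpha),1-N(1-\alpha)\}+\frac{\alpha^2}N$. ∎

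Write $P_v$ for the distribution on $[0,1]$ with cdf $v$. If $u$ is regular and $v$ is an increasing homeomorphism of $[0,1]$, then

$$T(P_v,P_{u\circ v})=u,\tag{7}$$

because the bijection $v$ carries this pair to $(P_{\mathrm{Id}},P_u)$.

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** By Lemma A.2, assume that all four functions are regular. Apply (3) to

$$P_{\mathrm{Id}}\times P_{\mathrm{Id}},\qquad P_{f_1}\times P_{g_1},\qquad P_{f_2\circ f_1}\times P_{g_2\circ g_1},$$

and evaluate the three tradeoff functions by (7). ∎

**Proof of Proposition 3.3.** Assume statement 1. Lemma A.1 gives the claims about occurrences. If $x\prec y$ in $t$, set all other variables to $\mathrm{Id}$. Then $t$ becomes $y\circ x$, and $s$ becomes $y\circ x$, $x\circ y$ or $x\otimes y$. Example 3.2 excludes the last two, which proves statement 2. Statement 2 implies statement 3 by Proposition 2.3, and statement 3 implies statement 1 by Lemma 3.1. ∎

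**Proof of Theorem 3.4.** By Lemma A.2, assume that all the functions are regular. We identify distributions on a unit cube with their densities, writing $1$ for the uniform density.

*Step 1: realizing $C_n[g]$.* Suppose that $T(1,X)=u$ is regular, and let $F$ be the cdf of $X$ under the uniform distribution. For regular $f$, put

$$Y=X\cdot f'\big(u(F(X))\big).\tag{8}$$

Under the uniform distribution, $R=F(X)$ is uniform, and $X=u'(R)$ and $Y=(f\circ u)'(R)$ almost surely. So $Y$ is a density and $T(1,Y)=f\circ u$. Under the density $X$, the variable $R$ has cdf $u$, so $u(R)$ is uniform. Since $Y/X=f'(u(R))$, we get $T(X,Y)=f$. Note that $Y/X$ is a non-decreasing function of $X$.

Now use coordinates $(x,z)=(x,z_1,\ldots,z_n)\in(0,1)^{n+1}$, and let $Y_0=g'(x)$. For $j=1,\ldots,n$, let $X_j=Y_{j-1}k_j'(z_j)$, and obtain $Y_j$ from $X_j$ by (8) with $f=f_j$. By induction, $Y_j$ depends only on $x,z_1,\ldots,z_j$, the ratio $Y_j/g'(x)$ is non-decreasing in $x$, and

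$$T(1,Y_j)=C_j[g],\qquad T(X_j,Y_j)=f_j.$$

*Step 2: changing the null.* Let $p(x)$ be the density of $P_{h^{-1}}$, regarded as a density on the cube. It is non-increasing because $h^{-1}$ is concave. By (7), $T(p,Y_0)=g\circ h$. By (3),

$$T(p,Y_j)\ge f_j\circ T(p,X_j)=f_j\circ\big(k_j\otimes T(p,Y_{j-1})\big).$$

Hence $T(p,Y_n)\ge C_n[g\circ h]$.

*Step 3: sorting.* Add a coordinate $y\in(0,1)$ and consider the densities

$$p_1(x,y,z)=p(x),\qquad p_2(x,y,z)=p(y),\qquad q(x,y,z)=Y_n(x,z)\,g'(y).$$

Each is a product of a density in $(x,z)$ and a density in $y$, so

$$T(p_1,q)\ge C_n[g\circ h]\otimes g,\qquad T(p_2,q)=C_n[g]\otimes(g\circ h).$$

It remains to show that $T(p_1,q)\le T(p_2,q)$. Given a test $\psi$ and $x<y$, let $\psi^*(x,y,z)$ be the larger of $\psi(x,y,z)$ and $\psi(y,x,z)$, and let $\psi^*(y,x,z)$ be the smaller.

On this pair of points, $p_1$ and $p_2$ take the same two values, and $p_1$ takes the larger one where $\psi^*$ is larger. Integrating over $x<y$ and $z$ gives $\int\psi^*p_1\ge\int\psi p_2$.

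Next, $q$ is the symmetric function $g'(x)g'(y)$ times a function of $(x,z)$ that is non-decreasing in $x$. So $q(x,y,z)\le q(y,x,z)$ for $x<y$, and $q$ is smaller where $\psi^*$ is larger. Hence $\int\psi^*q\le\int\psi q$. Together these inequalities give $T(p_1,q)\le T(p_2,q)$. ∎

**Proof of Theorem 3.6.** For integers $i>j\ge0$, apply (2) to the functions $f^{\circ(i-j-1)}$, $f^{\circ j}$ and $f$. This gives

$$f^{\circ i}\otimes f^{\circ j}\le f^{\circ(i-1)}\otimes f^{\circ(j+1)}.\tag{9}$$

Suppose that $a$ weakly majorizes $b$. If $\sum b_i<\sum a_i$, adding one to a smallest entry of $b$ preserves weak majorization and can only decrease $\bigotimes_i f^{\circ b_i}$. So we may assume that the sums are equal. By Muirhead's lemma (Marshall et al., 2011), a permutation of $b$ is then reached from $a$ by repeatedly moving one unit from a larger entry to a smaller one. Apply (9) at each move.

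Conversely, fix an integer $r\ge0$. For small $\eta>0$, consider the symmetric tradeoff function

$$f=\max\{f_{0,\eta},\ f_{\log(1/\eta),\,\eta^{r+1}}\},$$

and put $x_k=1-f^{\circ k}(1)\le k\eta$. For bounded $k$ and small $\eta$,

$$x_0=0,\qquad x_{k+1}=\min\{x_k+\eta,\ \eta^{r+1}+x_k/\eta\}.$$

By induction, $x_k=\eta^{r+2-k}(1+O(\eta))$ for $1\le k\le r+1$, and $x_{k+1}=x_k+\eta$ for $k\ge r+1$. So $x_k=\eta(k-r)_++O(\eta^2)$, and

$$\Big(\bigotimes_if^{\circ a_i}\Big)(1)=1-\eta\sum_i(a_i-r)_++O(\eta^2).$$

The same holds for $b$. If the inequality is valid for all symmetric $f$, then $\sum_i(a_i-r)_+\ge\sum_i(b_i-r)_+$ for every $r$. ∎

**Proof of Corollary 3.7.** Fix two inputs that differ in $b_i$ records of database $i$. By group privacy and composition, their tradeoff function is at least $\bigotimes_if^{\circ b_i}$. The $j$ largest $b_i$ sum to at most $\min\{jB,K\}$. So $b$ is weakly majorized by $a=(B,\ldots,B,r,0,\ldots,0)$, with $q$ entries equal to $B$, and Theorem 3.6 gives the bound.

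A CND $N$ for $f$ exists (Awan and Vadhan, 2023), and $T(N,N+k)=f^{\circ k}$ for every positive integer $k$ (Awan and Dong, 2022, Lemma A.5). Count vectors that differ by $a$ therefore attain the bound. ∎

### A.3 Proof of Theorem 4.1

Using the trivial identities, write every expression other than $\mathrm{Id}$ as a tree. Its leaves are the occurrences. Its other nodes have the form $u_r\circ\cdots\circ u_1$ or $u_1\otimes\cdots\otimes u_r$ with $r\ge2$, and no node has the same operation as its parent. We identify a node with its set of leaves. The children of a $\circ$-node are the connected components of its incomparability graph, and those of a $\otimes$-node are the components of its comparability graph.

When every variable equals $G_1$, a node $u$ has the value $G_{\mu_u}$ for some $\mu_u>0$. For a real vector $\ell$ indexed by the leaves, put

$$\ell_u=\sum_{i\in u}\ell_i,\qquad\mathrm{in}(u)=\frac{\ell_u}{\mu_u}+\frac{\mu_u}2,\qquad\mathrm{out}(u)=\frac{\ell_u}{\mu_u}-\frac{\mu_u}2.$$

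Since $\log G_\mu'(\Phi(z))=\mu z-\mu^2/2$, the graph of $G_{\mu_u}$ has log-slope $\ell_u$ exactly at the point $(\Phi(\mathrm{in}(u)),\Phi(\mathrm{out}(u)))$. Define the affine space

$$\mathcal M_s=\{\ell:\ \mathrm{out}(u_j)=\mathrm{in}(u_{j+1})\text{ for every node }u_r\circ\cdots\circ u_1\text{ of }s\text{ and all }j<r\}.$$

We have $\ell_u=(\mathrm{in}(u)^2-\mathrm{out}(u)^2)/2$, which telescopes at a node $w=u_r\circ\cdots\circ u_1$. It follows that $\mathrm{in}(w)=\mathrm{in}(u_1)$ and $\mathrm{out}(w)=\mathrm{out}(u_r)$ on $\mathcal M_s$.

Thus the points of $\mathcal M_s$ can be chosen from the root down. The total $\ell_s$ is arbitrary. At a $\otimes$-node it is split arbitrarily among the children, and at a $\circ$-node exactly one split is allowed.

**Definition A.3.** A *simulation* $\kappa:t\to s$ is a label-preserving map from the leaves of $t$ to the leaves of $s$ such that, for every $\ell\in\mathcal M_s$,

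$$\ell\circ\kappa\in\mathcal M_t\qquad\text{and}\qquad\sum_{j\in t}\ell_{\kappa(j)}=\ell_s.$$

A simulation is not required to be bijective. A composition of simulations is a simulation.

**Lemma A.4.** *If $s=t$ is a law and $s\not\cong\mathrm{Id}$, there is a simulation $t\to s$.*

*Proof.* We use tradeoff functions with $f(1)=1$ for which $\lambda_f=\log f'$ maps $(0,1)$ continuously onto $\mathbb R$. They correspond to the distributions $\nu_f$ of full support on $\mathbb R$ with $\int e^a\,d\nu_f(a)=1$, where $\lambda_f$ is the quantile function of $\nu_f$. This class is closed under both operations, because

$$\nu_{f\otimes g}=\nu_f*\nu_g,\qquad\lambda_{f\circ g}=\lambda_f\circ g+\lambda_g.$$

An *atom* of $f$ means an atom of $\nu_f$. We say that $f$ is *flat* at $\alpha$ if $\lambda_f$ is constant near $\alpha$. The atoms are exactly the values of $\lambda_f$ at flat points. We use three facts.

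- **(a)** The atoms of $f\otimes g$ are the sums of an atom of $f$ and an atom of $g$.
- **(b)** The function $f\circ g$ is flat at $\alpha$ if and only if $g$ is flat at $\alpha$ and $f$ is flat at $g(\alpha)$. Indeed, both summands of $\lambda_{f\circ g}$ are non-decreasing, and $g$ is a homeomorphism.
- **(c)** The flat points of $f$ are dense in an open interval $J$ if and only if its atoms are dense in $\lambda_f(J)$. This follows from the continuity and monotonicity of $\lambda_f$.

By Lemma A.1, $s$ and $t$ have the same variables. Fix $\ell\in\mathcal M_s$ and $\eta>0$. For each variable $x$, let $O_x$ be the union of the intervals $(\ell_i-\eta,\ell_i+\eta)$ over the leaves $i$ of $s$ labelled $x$. Let $\rho_x$ be a discrete distribution whose atoms form a dense subset of $O_x$. For small $\theta>0$, assign to $x$ the tradeoff function corresponding to

$$\nu=\theta\rho_x+(1-\theta)N(c_{x,\theta},1),$$

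where $c_{x,\theta}$ is chosen so that $\int e^a\,d\nu(a)=1$.

Write $u^\theta$ for the resulting value of a node $u$. As $\theta\to0$, we have $c_{x,\theta}\to-1/2$, so $u^\theta\to G_{\mu_u}$ by Lemma A.2. By convexity, $\lambda_{u^\theta}\to\lambda_{G_{\mu_u}}$ locally uniformly on $(0,1)$.

*Claim 1. For each node $w$ of $s$, there is a neighborhood $V_w$ of $\ell_w$ in which the atoms of $w^\theta$ are dense for all small $\theta$.*

We use induction. The claim holds at leaves by construction, and at $\otimes$-nodes by (a). Let $w=u_r\circ\cdots\circ u_1$, and put $\alpha_j=\Phi(\mathrm{in}(u_j))$. Since $\ell\in\mathcal M_s$, the limit $G_{\mu_{u_j}}$ maps $\alpha_j$ to $\alpha_{j+1}$.

So there is a fixed open interval $J\ni\alpha_1$ with the following property. For small $\theta$ and every $j$, the image $J_j$ of $J$ under $u_{j-1}^\theta\circ\cdots\circ u_1^\theta$ satisfies $\lambda_{u_j^\theta}(J_j)\subset V_{u_j}$. By (c), the flat points of $u_j^\theta$ form a dense open subset of $J_j$. Their preimages are $r$ dense open subsets of $J$, whose intersection is again dense.

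By (b) and (c), the atoms of $w^\theta$ are dense in $\lambda_{w^\theta}(J)$. For small $\theta$, this interval contains a fixed neighborhood of $\ell_w$. This proves Claim 1.

*Claim 2. Let $w$ be a node of $t$. Suppose that $w^\theta$ has atoms $a_\theta\to a$ along a sequence $\theta\to0$. Then there is $\tilde\ell\in\mathcal M_w$ with total $a$ such that $\tilde\ell_i\in\overline{O_x}$ for each leaf $i$ labelled $x$.*

Again we use induction, and the claim is clear at leaves. By (a) and (b), the atoms of all nodes lie in a bounded set independent of $\theta$. Moreover, $a_\theta$ is a sum of atoms $a_{j,\theta}$ of the children $u_j^\theta$. Pass to a subsequence along which each $a_{j,\theta}$ has a limit $a_j$, and apply the claim to the children. This finishes the case of a $\otimes$-node.

At a $\circ$-node, (b) lets us take $a_{j,\theta}=\lambda_{u_j^\theta}(\alpha_{j,\theta})$, where $\alpha_{j+1,\theta}=u_j^\theta(\alpha_{j,\theta})$. The monotone functions $\lambda_{u_j^\theta}$ converge to an increasing bijection from $(0,1)$ to $\mathbb R$. Hence $\alpha_{j,\theta}$ converges to the point at which $G_{\mu_{u_j}}$ has log-slope $a_j$. In the limit we obtain $\mathrm{out}(u_j)=\mathrm{in}(u_{j+1})$, which proves Claim 2.

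By Claim 1, $t^\theta=s^\theta$ has atoms converging to $\ell_s$. By Claim 2, there are $\tilde\ell\in\mathcal M_t$ with total $\ell_s$ and a label-preserving map $\kappa$ such that $|\tilde\ell_j-\ell_{\kappa(j)}|\le\eta$ for all leaves $j$ of $t$.

There are only finitely many maps $\kappa$. Letting $\eta\to0$, we find one that satisfies the two conditions of Definition A.3 at the given point $\ell$. For each $\kappa$, the points of $\mathcal M_s$ satisfying these conditions form an affine subspace, possibly empty. A real affine space is not a finite union of proper affine subspaces, so a single $\kappa$ works for every $\ell$. ∎

**Lemma A.5.** *If $\mu_s=\mu_t$, a simulation $\kappa:t\to s$ maps incomparable leaves to incomparable, and in particular distinct, leaves.*

*Proof.* We first attach unit vectors $e_i$ in a Euclidean space to the leaves of $s$. With $m_u=\sum_{i\in u}e_i$, they will have three properties:

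- $\|m_u\|=\mu_u$ for every node $u$;
- the children $u$ of a $\circ$-node have a common direction $m_u/\mu_u$;
- $\langle e_i,e_j\rangle\ge0$, with equality exactly when $i$ and $j$ are incomparable.

The construction is recursive. At a $\otimes$-node, take the orthogonal sum of the children's spaces. At a $\circ$-node, identify the children's directions with one unit vector $e$, and keep their orthogonal complements mutually orthogonal. Leaves in different children then satisfy $\langle e_i,e_j\rangle=\langle e_i,e\rangle\langle e_j,e\rangle$. This is positive because $\langle e_i,m_u\rangle\ge1$ for $i\in u$.

For a node $w$ of $t$, let $\tilde m_w=\sum_{j\in w}e_{\kappa(j)}$. For every vector $\xi$, the space $\mathcal M_s$ is invariant under adding $(\langle e_i,\xi\rangle)_i$. Since $\kappa$ is a simulation, it follows that $\tilde m_t=m_s$, and that $\tilde m_w/\mu_w$ is the same for a $\circ$-node of $t$ and all its children. At a $\otimes$-node $w$ with children $u_j$,

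$$\|\tilde m_w\|^2\ge\sum_j\|\tilde m_{u_j}\|^2,\qquad\mu_w^2=\sum_j\mu_{u_j}^2.$$

By induction, $\|\tilde m_w\|\ge\mu_w$ at every node, and strict inequality at a node passes to its parent. At the root, $\|\tilde m_t\|=\mu_s=\mu_t$. So equality holds everywhere. This forces $\langle e_{\kappa(i)},e_{\kappa(j)}\rangle=0$ whenever $i$ and $j$ lie in different children of a $\otimes$-node. ∎

**Lemma A.6.** *Every simulation $\kappa:s\to s$ is a bijection.*

*Proof.* Some positive power of $\kappa$ is idempotent. It therefore suffices to show that an idempotent simulation is the identity. We use induction on $s$, the case of a leaf being clear.

It is enough to show that $\kappa$ maps each child $u$ of the root into itself and that $(\ell\circ\kappa)_u=\ell_u$ on $\mathcal M_s$. Indeed, every point of $\mathcal M_u$ extends to a point of $\mathcal M_s$, so $\kappa$ then restricts to an idempotent simulation $u\to u$.

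*Case 1: $s=u_1\otimes\cdots\otimes u_r$.* The leaves $i$ and $\kappa(i)$ have the same image, so by Lemma A.5 they lie in the same child. Now $\mathcal M_s=\prod_j\mathcal M_{u_j}$. The functions $d_j(\ell)=(\ell\circ\kappa)_{u_j}-\ell_{u_j}$ depend on separate factors and sum to zero, so each is constant. By idempotence, each vanishes at the point $\ell\circ\kappa\in\mathcal M_s$. Hence $d_j=0$.

*Case 2: $s=u_r\circ\cdots\circ u_1$.* On $\mathcal M_s$ the total determines each $\ell_{u_j}$, so $(\ell\circ\kappa)_{u_j}=\ell_{u_j}$. The children are the components of the incomparability graph. By Lemma A.5, $\kappa$ therefore maps $u_j$ into a single child $u_k$.

Suppose that $k\ne j$, and let $p=\min\{j,k\}$. Choose $\ell\in\mathcal M_s$ with $\mathrm{out}(u_p)=0$, splitting the total of each $\otimes$-node among its children $u$ in proportion to $\mu_u^2$. The property $\mathrm{out}(u)\ge0$, which says that $\ell_u\ge\mu_u^2/2$, then passes from any node to its children. So does the property $\mathrm{in}(u)\le0$, which says that $\ell_u\le-\mu_u^2/2$.

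Thus $\ell$ is positive on all leaves of $u_1,\ldots,u_p$ and negative on all other leaves. Then $\ell_{u_j}$ and $(\ell\circ\kappa)_{u_j}$ have opposite signs, a contradiction. ∎

**Proof of Theorem 4.1.** The trivial identities are laws. Conversely, let $s=t$ be a law. By Lemma A.1, we may assume that neither side reduces to $\mathrm{Id}$. Evaluating at $G_1$ gives $\mu_s=\mu_t$.

Lemma A.4 gives simulations $\kappa:t\to s$ and $\tilde\kappa:s\to t$. Their two compositions are bijections by Lemma A.6, so $\kappa$ and $\tilde\kappa$ are bijections. By Lemma A.5, both preserve incomparability. The two incomparability graphs therefore have equally many edges, and $\kappa$ is an isomorphism between them.

Identify the leaves by $\kappa$. Then $s$ and $t$ have the same labelled tree, except possibly for the order of the children at $\circ$-nodes. In particular, they have the same numbers $\mu_u$. Take any $\ell\in\mathcal M_s\subset\mathcal M_t$. By the defining equations of these spaces, both expressions apply the children $u$ of a $\circ$-node in strictly decreasing order of $\ell_u/\mu_u$. So the orders agree, and $s\cong t$. ∎

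### A.4 Proof of Theorem 4.2

Treat $g,h,f_j,k_j$ as distinct variables, and let

$$s=C_n[g\circ h]\otimes g,\qquad t=C_n[g]\otimes(g\circ h).$$

Call the occurrence of $g$ inside $C_n$ the *inner* one, $g_{\rm in}$, and call the other $g_{\rm out}$. Both partial orders contain the relations

$$g_{\rm in}\prec f_1\prec\cdots\prec f_n,\qquad k_j\prec f_j.$$

The order of $s$ is generated by these together with $h\prec g_{\rm in}$. The order of $t$ is generated by these together with $h\prec g_{\rm out}$. In particular, $h\prec f_j$ holds in $s$ for every $j$, and in $t$ for no $j$.

*Step 1: if $s\le u$ and $u\le t$ are laws, then $u\cong s$ or $u\cong t$.*

Setting $h=\mathrm{Id}$ turns both $s$ and $t$ into $C_n[g]\otimes g$. By Theorem 4.1, deleting $h$ from $u$ leaves the partial order of this expression.

Setting every $f_j=\mathrm{Id}$ turns both $s$ and $t$ into $k_1\otimes\cdots\otimes k_n\otimes(g\circ h)\otimes g$. By Theorem 4.1 again, $h$ occurs once in $u$. It precedes one copy of $g$, and it is incomparable with the other copy and with every $k_j$.

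If $h\prec g_{\rm in}$, then $h\prec f_j$ for all $j$, and $u\cong s$. Suppose instead that $h\prec g_{\rm out}$. The relation $f_j\prec h$ would imply $f_j\prec g_{\rm out}$, which is false. The relation $h\prec f_j$ would make $g_{\rm in},h,f_j,g_{\rm out}$ the configuration forbidden by part 2 of Proposition 2.3. So $h$ is incomparable with every $f_j$, and $u\cong t$.

Now suppose that a set of laws generates $s\le t$. By Step 1, some single step of the derivation turns an expression $\cong s$ into an expression $\cong t$. Say that it replaces $\sigma(l)$ by $\sigma(r)$. By Lemma A.1, every variable of $r$ occurs in $l$. In particular, $\sigma(l)$ has at least one occurrence, since otherwise the step would change nothing.

We will use the following property of any subexpression $v$:

$(*)$ An occurrence outside $v$ has the same order relation to every occurrence in $v$.

*Step 2: $\sigma(l)$ contains all occurrences of $s$.*

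In $s$, the occurrence $g_{\rm out}$ is incomparable with all others. If it lay outside $\sigma(l)$, this would remain true after the replacement. But $t$ has no such occurrence, so $g_{\rm out}$ lies in $\sigma(l)$.

Some other occurrence also lies in $\sigma(l)$, since otherwise the relation $h\prec f_1$ would survive the replacement. By $(*)$, an occurrence outside $\sigma(l)$ is incomparable with all of $\sigma(l)$, because it is incomparable with $g_{\rm out}$. The comparability graph of $s$ is connected once $g_{\rm out}$ is removed, so no occurrence lies outside $\sigma(l)$. Hence $\sigma(l)\cong s$ and $\sigma(r)\cong t$.

*Step 3: for each variable $x$ of $l$, the expression $\sigma(x)$ contains at most one of $f_1,\ldots,f_n$.*

Suppose that it contains $f_i$ and $f_j$ with $i<j$. Since $k_j$ precedes $f_j$ but not $f_i$, property $(*)$ puts $k_j$ in $\sigma(x)$. Since $h$ precedes $f_j$ but not $k_j$, it also puts $h$ in $\sigma(x)$. Thus $h\prec f_j$ holds within $\sigma(x)$.

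As $f_j$ occurs once in $s$, no other variable of $l$ has $f_j$ in its image. Since $f_j$ occurs in $\sigma(r)$ and every variable of $r$ occurs in $l$, the variable $x$ occurs in $r$. Therefore $h\prec f_j$ holds in $t$, a contradiction.

By Steps 2 and 3, $l$ has at least $n$ distinct variables. This proves the first assertion. The second follows because (5) is a law for every $n$, by Theorem 3.4. ∎
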